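# Oracle bounds for Kernel Fisher Linear Discriminant against all classifiers with few kernel evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two Gaussian classes with a common, arbitrary covariance in a Hilbert space. Suppose that some classifier, however designed, attains error $\mathrm{err}_*$ using $k$ centred kernel evaluations against $M$ stored examples. We prove that the Kernel Fisher Linear Discriminant then attains error at most $\mathrm{err}_*^{1-\eta}$ from $O_\eta(k\log(eM/k))$ training points. Its regularizer is read off the kernel matrix and must be allowed to be negative. The order of the sample size is optimal among all learning algorithms.

## 1 Introduction

The Kernel Fisher Linear Discriminant (KFLD) [1] was analysed in Gaussian Hilbert space by Durrant and Kabán [2]. Their argument compares KFLD with a Mahalanobis distance measured inside the span of the training points, at the price of a data-dependent condition number. Such a distance governs the best classifier that sees a query point only through its kernel values with those points. This suggests a question: *how much better than KFLD can a classifier be, if it is limited only by the number of kernel evaluations it makes?* We give the competitor every other advantage. It knows the distribution, stores as large a sample as it likes, chooses its evaluations adaptively, and combines them in any way.

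Previous work mostly estimates the error of a given method. Diethe et al. [3] bound the error of a sparse KFLD. Dobriban and Wager [4] find the limiting error of regularized discriminants in proportional dimension, and [5, 6] give dimension-free formulas for regression with a nonnegative ridge. Negative ridges are known to help in spiked models [7, 8] and in proportional dimension [9]. The closest error bounds are those of Tsigler et al. [10], which allow a negative ridge and hold up to constant factors under an effective rank condition. The limits of predictors in the span of the data have been studied on particular problems [11, 12]. Nyström theory [13] runs opposite to our question: it shows that a small expansion can match ridge regression.

We do not use the bound of [2]. Its proof treats the span as independent of the sample, and its Theorem 1 fails as stated. For equal means and priors, $\Sigma=I_p$ and $\alpha=1$, the bound tends to $0$ as $p\to\infty$, while the error is $1/2$.

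Here we show that $k$ evaluations against $M$ stored points are worth no more than
$$m=\Big(\sqrt k+\sqrt{2\log\tbinom Mk}\Big)^2 \tag{1.1}$$
degrees of freedom of KFLD. On every problem, KFLD trained on $N>m$ points keeps essentially a fraction $1-m/N$ of the competitor's error exponent, up to an additive constant (Theorem 1). It does so by solving a linear system, without seeing the stored sample or searching over its subsets. The bound involves no condition number, margin or eigenvalue decay, and remains informative however small the error is. We know of no earlier comparison of this kind.

The rest of this section fixes the setting. Section 2 bounds the competitor and KFLD separately, compares the two bounds, and shows in what sense the result is optimal. The longer proofs are in the Appendix.

### 1.1 The classification problem

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space. The two classes are equally likely, with laws $\mathcal N(\mu_0,\Sigma)$ and $\mathcal N(\mu_1,\Sigma)$, where $\Sigma$ is positive definite and trace class. Put $\delta=\mu_1-\mu_0$ and $\bar\mu=(\mu_0+\mu_1)/2$. We assume $\delta\neq0$, since otherwise every classifier has error $1/2$. The training set has $N/2$ independent points from each class, and $\mathrm{err}(h)$ is the probability that $h$ misclassifies a fresh point.

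The *stored sample* $x_1',\dots,x_M'$ consists of independent points from the classes, with any fixed labels. It may overlap the training set. For $1\le k\le M$, a *$k$-query classifier* accesses a fresh point $x$ only through $k$ values of the centred kernel,
$$\langle x_i'-\bar\mu,\;x-\bar\mu\rangle .$$
Each index $i$ may depend on the earlier answers. The classifier may be randomized, and may depend arbitrarily on $\mu_0,\mu_1,\Sigma$ and the stored sample. We write $\mathrm{err}_*$ for the least error of such a classifier, given the stored sample.

The class includes every $k$-term kernel expansion whose coefficients sum to zero, such as a support vector machine with $k$ support vectors. It also includes every decision tree of depth $k$ built from centred kernel values. Centring is needed because otherwise the Bayes direction could be hidden in $\bar\mu$, on which the error of KFLD does not depend.

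### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Matrices carry the trace inner product, and $\Phi$ is the standard Gaussian c.d.f. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, and we work in its eigenbasis. Put $n=N-2$, and for $\kappa>0$ and $j=1,2$ define
$$d_j(\kappa)=\mathrm{Tr}\,\Sigma^j(\Sigma+\kappa)^{-j},\qquad F_j(\kappa)=\delta^T\Sigma^{j-1}(\Sigma+\kappa)^{-j}\delta,\qquad a(\kappa)=\kappa\,(n-d_1(\kappa)).$$
Then $F_2\le F_1$, the function $d_2$ is decreasing, and $a'(\kappa)=n-d_2(\kappa)$.

We fix $\gamma\in(0,1)$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\gamma$.

### 1.3 Kernel Fisher Linear Discriminant

Let $\hat\delta$ and $\hat\mu$ be the difference and the midpoint of the sample means. Taking orthonormal within-class contrasts, we write the within-class scatter as $XX^T$ with $X=\Sigma^{1/2}G$. Here $G$ has $n$ columns of independent standard Gaussians and is independent of $(\hat\delta,\hat\mu)$. Then $K=X^TX$ is the within-class centred kernel matrix with its two trivial null directions removed.

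For $a>-\lambda_{\min}(K)$ put
$$R=(K+a)^{-1},\qquad B=I-XRX^T,\qquad \hat h_a(x)=\mathbf 1\{\langle B\hat\delta,\;x-\hat\mu\rangle>0\}.$$
For $a>0$ we have $B=a(XX^T+a)^{-1}$, so $\hat h_a$ is the classifier of [2] with $\alpha=a/N$.

We choose $a$ using the statistic
$$r(a)=(\mathrm{Tr}\,R)^2/\mathrm{Tr}\,R^2,$$
a ratio familiar from risk estimation for ridge regression [14]. Almost surely $K$ has distinct eigenvalues. Then $r$ runs from $1$ to $n$, and $r'>0$ by Cauchy–Schwarz. For $N\ge C$ we define $\hat a$ by
$$r(\hat a)=q:=\lfloor(1-\gamma)n\rfloor+\tfrac12 . \tag{1.2}$$
This uses only the eigenvalues of $K$, and $\hat a$ may be negative.

## 2 Results

### 2.1 Gaussian inequalities

We use the following standard facts. Parts (i)–(iii) are in [15], and the second half of (ii) follows from the first by a net argument. Part (iv) is Gordon's inequality [16] in the form given in [17].

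**Lemma 1** *Let $g,h$ be independent standard Gaussian vectors, and let $G$ be a standard Gaussian matrix with $n$ columns.*

*(i) A 1-Lipschitz function of $g$ has variance at most $1$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.*

*(ii) For symmetric $D$, $|g^TDg-\mathrm{Tr}D|\le C(\sqrt t\|D\|_F+t\|D\|)$ with probability at least $1-2e^{-t}$. Also $\|G^TDG-\mathrm{Tr}(D)I\|\le C(\sqrt n\|D\|_F+n\|D\|)$ with probability at least $1-2e^{-n}$.*

*(iii) If $G$ has $j\le n$ rows, its $j$-th singular value is at least $\sqrt n-\sqrt j-t$ with probability at least $1-2e^{-t^2/2}$.*

*(iv) Let $\beta$ range over a compact set of unit vectors and $z$ over a compact set, and let $\psi(\beta,z)$ be continuous. Then*
$$\Pr\Big\{\min_\beta\max_z\,[z^TG\beta+\psi]<t\Big\}\le2\Pr\Big\{\min_\beta\max_z\,[\langle g,z\rangle+\|z\|\langle h,\beta\rangle+\psi]<t\Big\}.$$
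*By symmetry, the same holds with $\max_\beta\min_z$ and "$>t$".*

### 2.2 The best $k$-query classifier when the stored sample is fixed

For $S\subseteq\{1,\dots,M\}$ define
$$\Delta(S)=\max\Big\{\frac{\langle w,\delta\rangle}{\|\Sigma^{1/2}w\|}:\ 0\ne w\in\mathrm{span}\{x_i'-\bar\mu\}_{i\in S}\Big\},\qquad \Delta_*=\max_{|S|=k}\Delta(S).$$

**Lemma 2** *Almost surely, $\mathrm{err}_*=\Phi(-\Delta_*/2)$.*

Thus adaptivity and nonlinearity do not help the competitor. The proof, in the Appendix, borrows an idea from adaptive composition in Gaussian differential privacy [18].

### 2.3 Main Result: Oracle bound on the generalization error of KFLD

In Lemmas 3–6 we work in $\mathbb R^p$ with $p\ge \max(n,k)$, and no constant depends on $p$. We take $n\ge C$ and $n^{-1/2}\le\epsilon\le c$. The abbreviation "w.h.p." means with probability at least $1-Ce^{-c\epsilon^2n}$.

#### 2.3.1 Upper-bounding $\Delta_*$

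Let $\Omega=\Sigma+\delta\delta^T/4$ be the total covariance, and put
$$U(\rho)=\delta^T(\Sigma+\rho^2\Omega^{-1})^{-1}\delta .$$
This is decreasing in $\rho>0$.

**Lemma 3** *If $m+18\epsilon n\le d_2(\rho)\le n$, then w.h.p. $\Delta_*^2\le(1+\epsilon)U(\rho)$.*

*Proof.* Rescale $\mathcal H$ so that $\rho=1$, and put $T^2=(1+\epsilon)U$. There are a standard Gaussian matrix $G'$ and signs $y\in\{\pm1\}^M$ such that
$$w_\beta:=\sum_i\beta_i(x_i'-\bar\mu)=\Sigma^{1/2}G'\beta+\tfrac12\langle y,\beta\rangle\delta .$$
Write $\delta_\zeta=\delta-\Sigma^{1/2}\zeta$. Then $\Delta_*\le T$ exactly when
$$\max_\beta\min_{\|\zeta\|\le T}\langle w_\beta,\delta_\zeta\rangle\le0,$$
where $\beta$ ranges over unit vectors with at most $k$ nonzero entries. By Lemma 1(iv) with $z=\Sigma^{1/2}\delta_\zeta$, it suffices to prove this w.h.p. for the objective
$$\langle g,\Sigma^{1/2}\delta_\zeta\rangle+\|\Sigma^{1/2}\delta_\zeta\|\langle h,\beta\rangle+\tfrac12\langle\delta,\delta_\zeta\rangle\langle y,\beta\rangle .$$
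Let $\nu$ be the largest operator norm of a $k\times2$ submatrix $[h_S,y_S]$. By Cauchy–Schwarz, the objective is at most the convex function
$$\varphi(\zeta)=\langle g,\Sigma^{1/2}\delta_\zeta\rangle+\nu\|\Omega^{1/2}\delta_\zeta\| .$$

Splitting $h_S$ into its components along and orthogonal to $y_S$ gives $\mathrm E\|[h_S,y_S]\|\le\sqrt k+2$. By Lemma 1(i) and a union bound over $S$, w.h.p. $\nu\le\sqrt m+2+\epsilon\sqrt n$. Hence $\nu^2\le m+15\epsilon n$.

Put $H=I+\Sigma^{1/2}\Omega\Sigma^{1/2}$. Completing the square gives, for a deterministic $\zeta_0$,
$$\|\zeta\|^2+\|\Omega^{1/2}\delta_\zeta\|^2=U+(\zeta-\zeta_0)^TH(\zeta-\zeta_0).$$
In particular $\xi=\langle g,\Sigma^{1/2}\delta_{\zeta_0}\rangle$ has variance at most $U$, so w.h.p. $\xi^2\le\epsilon^2nU$.

The matrix $\Gamma=\Sigma H^{-1}\Sigma$ satisfies $0\preceq\Gamma\preceq\Sigma^2(I+\Sigma^2)^{-1}$, and the last two matrices differ by rank one. So $\|\Gamma\|\le1$ and $d_2-1\le\mathrm{Tr}\,\Gamma\le2n$. Lemma 1(ii) then gives $g^T\Gamma g-\nu^2\ge\epsilon n$ w.h.p.

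For $t>0$ take $\zeta=\zeta_0+tH^{-1}\Sigma g$. Using $2t\nu x\le t^2\nu^2+x^2$,
$$\|\zeta\|^2+2t\varphi(\zeta)\le U+2t\xi-t^2(g^T\Gamma g-\nu^2)\le U+\frac{\xi^2}{\epsilon n}\le T^2 .$$
Lagrange duality now gives
$$\min_{\|\zeta\|\le T}\varphi=\sup_{t>0}\frac1{2t}\min_\zeta\big(\|\zeta\|^2+2t\varphi(\zeta)-T^2\big)\le0.\qquad\square$$

#### 2.3.2 Upper-bounding the error of KFLD

We first treat a fixed regularizer. Formulas of the following type are known in the regimes of [4, 5, 6, 9]. We need them with relative error, for every spectrum and for either sign of $a$. Put $L=\Sigma^{1/2}B\Sigma^{1/2}$.

**Lemma 4** *Fix $\kappa$ with $d_2(\kappa)\le(1+\gamma)n/2$. Evaluate $d_2,F_1,F_2$ at $\kappa$, and put $\vartheta=n/(n-d_2)$. W.h.p., for all $a$ with $|a-a(\kappa)|\le\epsilon n\kappa$, we have $K+a\succ0$ and*
$$r(a)=n-d_2+O(\epsilon n),\qquad \|L\|\le C\kappa,\qquad \|L\|_F^2=\kappa^2\big(\vartheta d_2+O(\epsilon n)\big),$$
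$$\delta^TB\delta=(1+O(\epsilon))\,\kappa F_1,\qquad \|\Sigma^{1/2}B\delta\|^2=(1+O(\epsilon))\,\vartheta\kappa^2F_2 .$$

The proof is in the Appendix.

Passing to $\hat a$ takes care, because across a large spectral gap the estimate of $r$ does not locate $\hat a$. The half-integer in (1.2) deals with this. For a large constant $C_1$, define $\kappa_-<\kappa_+$ and $\Psi\geq 0$ by
$$d_2(\kappa_\pm)=(\gamma\mp C_1\epsilon)n,\qquad \Psi(\kappa)^2=\frac{(1-\gamma)F_1(\kappa)^2}{F_2(\kappa)+4\gamma}.$$

**Lemma 5** *With probability at least $1-Cn^2e^{-c\epsilon^2n}$ there is $\kappa\in[\kappa_-,\kappa_+]$ such that*
$$\mathrm{err}(\hat h_{\hat a})\le\Phi\big(C\epsilon-\tfrac12(1-C\epsilon)\Psi(\kappa)\big).$$

*Proof.* By Lemma 4, w.h.p. $r(a(\kappa_-))<q<r(a(\kappa_+))$. Hence $\hat a=a(\hat\kappa)$ for some $\hat\kappa\in[\kappa_-,\kappa_+]$.

*Reduction to a finite set.* Let $\tau_j^2=\sum_{i>j}\lambda_i^2$. Call $\kappa\in[\kappa_-,\kappa_+]$ *anchored* if it is within a factor $n^5$ of one of $\lambda_1,\dots,\lambda_n,\tau_0,\dots,\tau_{n-1}$. We claim that $\hat\kappa$ is anchored w.h.p.

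Split $K=K_{\le j}+K_{>j}$ according to the rows of $G$. By Lemma 1(ii) and (iii), w.h.p. the following hold for all $j\le(1+\gamma)n/2+1$:

- $\|K_{>j}-(\sum_{i>j}\lambda_i)I\|\le Cn\tau_j$;
- the $j$ nonzero eigenvalues of $K_{\le j}$ are at least $cn\lambda_j$.

Suppose $\kappa$ is not anchored, and let $j$ count the $i\le n$ with $\lambda_i>\kappa$. These eigenvalues exceed $n^5\kappa$, so $j\le d_2(\kappa)+1<n$. All later eigenvalues are at most $\kappa$, so $\tau_j^2\le4n\kappa^2$. As $\kappa$ is not anchored, $\tau_j\le n^{-5}\kappa$. It follows that
$$a(\kappa)+\sum_{i>j}\lambda_i=\kappa(n-j)+O(\kappa n^{-4}).$$
Thus $K+a(\kappa)$ has $n-j$ eigenvalues equal to $\kappa(n-j)+O(\kappa n^{-4})$, and the others exceed $cn^6\kappa$. So $r(a(\kappa))=n-j+O(n^{-4})$, which is not a half-integer. This proves the claim.

The anchored points form a deterministic set, with a net of relative precision $\epsilon$ and size $O(n\log n/\epsilon)=O(n^2)$. Apply Lemma 4 at each point of the net. Since $0<a'\le n$, its conclusions hold at $a=\hat a$ for some net point $\kappa$.

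*The sample means.* Condition on $G$. With $g,g'$ independent standard Gaussians,
$$\hat\delta=\delta+2N^{-1/2}\Sigma^{1/2}g,\qquad \hat\mu=\bar\mu+N^{-1/2}\Sigma^{1/2}g'.$$
Put $w=B\hat\delta$, $z=\Sigma^{1/2}B\delta$ and $\sigma=\|\Sigma^{1/2}w\|=\|z+2N^{-1/2}Lg\|$. As a function of $g$, $\sigma$ is $C\kappa N^{-1/2}$-Lipschitz, with second moment $\|z\|^2+4\|L\|_F^2/N$. So w.h.p.
$$\sigma=(1+O(\epsilon))\,\kappa\sqrt{\frac{F_2+4\gamma}{1-\gamma}},$$
$$\langle w,\delta\rangle=\delta^TB\delta+2N^{-1/2}\langle z,g\rangle=(1+O(\epsilon))\kappa F_1+O(\epsilon\sigma).$$
Also $|\langle w,\hat\mu-\bar\mu\rangle|\le\epsilon\sigma$ w.h.p., because $g'$ is independent of $w$. The errors on the two classes are
$$\Phi\Big(-\frac{\langle w,\delta\rangle}{2\sigma}\pm\frac{\langle w,\hat\mu-\bar\mu\rangle}{\sigma}\Big),$$
and the lemma follows. $\square$

#### 2.3.3 Comparing the two bounds

**Lemma 6** *For every $\kappa>0$, $\ \Psi(\kappa)^2\ge(1-\gamma)U(\kappa)-4\gamma$.*

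*Proof.* Put $b=4/(4+F_1)$. The Sherman–Morrison formula gives
$$\delta^T(\Omega+\kappa^2\Omega^{-1})^{-1}\delta=4-\frac{16}{4+U},\qquad w:=(\Omega+\kappa)^{-1}\delta=b\,(\Sigma+\kappa)^{-1}\delta .$$
For $x\ge0$ we have
$$\frac{x}{x^2+\kappa^2}\le\frac2{x+\kappa}-\frac x{(x+\kappa)^2}.$$
Applying this to the eigenvalues of $\Omega$ gives
$$4-\frac{16}{4+U}\le2\langle w,\delta\rangle-w^T\Omega w=4-b^2(4+F_2).$$
Rearranging and then using Cauchy–Schwarz,
$$U+4\le\frac{(F_1+4)^2}{F_2+4}\le\frac{F_1^2}{F_2+4\gamma}+\frac{4}{1-\gamma}.$$
Multiply by $1-\gamma$. $\square$

#### 2.3.4 Putting everything together

**Theorem 1** *Let $0<\epsilon<\gamma<1$, and suppose that $m\le(\gamma-\epsilon)N$, with $m$ as in (1.1). For all $\mu_0,\mu_1,\Sigma$, with probability at least $1-CN^2e^{-c\epsilon^2N}$, KFLD with the regularizer (1.2) satisfies*
$$\mathrm{err}(\hat h_{\hat a})\le\Phi\Big(\epsilon-\frac12\sqrt{\big[(1-\gamma-\epsilon)\Delta_*^2-4\gamma\big]_+}\Big),$$
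*where $\Phi(-\Delta_*/2)$ is the least error of any $k$-query classifier. The constants depend only on $\gamma$.*

*Proof.* First work in $\mathbb R^p$, and apply the lemmas with $\epsilon'=\epsilon/C_2$ for a large constant $C_2$. If $n<C$ or $\epsilon'<n^{-1/2}$, the statement is vacuous after enlarging $C$. Otherwise Lemma 3 applies with $\rho=\kappa_+$. For the $\kappa\le\kappa_+$ of Lemma 5, Lemma 6 gives
$$\Psi(\kappa)^2\ge(1-\gamma)U(\kappa_+)-4\gamma\ge\frac{1-\gamma}{1+\epsilon'}\,\Delta_*^2-4\gamma .$$
Substituting in Lemma 5 proves the bound.

For $\mathcal H$, project onto the first $p$ eigenvectors of $\Sigma$ and let $p\to\infty$. Almost surely $K$ has distinct eigenvalues, $B\hat\delta\neq0$, and the centred stored points are linearly independent. So $\hat a$, the error of KFLD and $\Delta_*$ all converge, and the bound passes to the limit. $\square$

**Corollary 1** *For each $\eta\in(0,1)$ there are $\gamma$ and $C_\eta$ such that, if $N\ge C_\eta k\log(eM/k)$, then with probability at least $1-e^{-N/C_\eta}$,*
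$$\mathrm{err}(\hat h_{\hat a})\le\mathrm{err}_*^{\,1-\eta}.$$

*Proof.* We have $m\le6k\log(eM/k)$. Take $\gamma$ small, $\epsilon=\gamma/2$ and $x=\Delta_*/2$. Theorem 1 bounds the error by $\Phi(-x+2\sqrt\gamma(1+x))$. With absolute constants, the function $-\log\Phi(-x)$ is at least $c(1+x)^2$ for $x\geq0$, and its derivative is at most $C(1+x)$ on $(-\infty,x]$. So it suffices to take $\gamma$ a small multiple of $\eta^2$. $\square$

**Comments.** Taking $M=k$ shows that KFLD competes with the Bayes rule of the centred span of $k$ examples. Taking $M$ large shows that selecting $k$ support vectors from a much larger sample gains at most a logarithmic factor in sample size. The next theorem shows that the factor $1-\gamma$, the logarithm and the negative regularizer are all needed.

**Theorem 2**

*(a) Fix $\Delta>0$ and let $M=k=\lfloor\gamma N\rfloor$. For any learning algorithm there are problems, one for each $N$, on which $\Delta_*\to\Delta$ in probability and the algorithm's expected error is at least $\Phi(-\tfrac12\sqrt{1-\gamma}\,\Delta)-o(1)$.*

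*(b) For each $\eta>0$ there is $c_\eta>0$ with the following property. If $N\le c_\eta k\log(eM/k)$, then every learning algorithm has expected error at least $\frac12-\eta$ on some problem with $\Pr\{\mathrm{err}_*\le\eta\}\ge1-\eta$.*

*(c) Let $M=k=2$. For any $N$ and $\eta>0$ there is a problem on which, with probability at least $1-\eta$, we have $\mathrm{err}_*\le\eta$ while $\mathrm{err}(\hat h_a)\ge\frac12-\eta$ for all $a\ge0$.*

The loss in (a) is the classical cost of estimating a covariance in $\gamma N$ dimensions [19]. Theorem 1 says that, up to the additive term, no infinite-dimensional problem costs more. The mechanism in (c) is that of [7, 8].

## 3 Conclusions

For Gaussian classes, whatever can be classified with few kernel evaluations can be learned by KFLD from few examples, provided its regularizer may be negative. The factor $1-\gamma$ is optimal when $M=k$. When $M\gg k$ we have proved optimality only for the order of the sample size, and we do not claim that the additive term $4\gamma$ is best possible. The proofs use Gaussian classes, a shared covariance and a balanced training set. Which non-Gaussian feature distributions admit a similar comparison remains open.

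## Appendix

### Proof of Lemma 2

The linear rule along a maximizing $w$ has error $\Phi(-\Delta_*/2)$.

For the converse, fix the classifier's internal randomness, and assume without loss that its queries are distinct. Orthonormalize the queried vectors for $\langle\cdot,\Sigma\,\cdot\rangle$ as they arrive, obtaining $e_1,\dots,e_k$. The answers are equivalent to $\xi_t=\langle e_t,x-\bar\mu\rangle$. Given the past and the class, $\xi_t\sim\mathcal N(\pm b_t/2,1)$, where $b_t=\langle e_t,\delta\rangle$ is determined by the past. Moreover $\sum_{t\le k}b_t^2\le\Delta_*^2$.

Give the classifier one more observation $\xi_{k+1}\sim\mathcal N(\pm b_{k+1}/2,1)$, with $b_{k+1}$ chosen so that $\sum_{t\le k+1}b_t^2=\Delta_*^2$. The log-likelihood ratio is now $\sum b_t\xi_t$. By successive conditioning, for every real $\theta$,
$$\mathrm E\exp\Big(\theta\sum b_t(\xi_t\mp b_t/2)-\tfrac{\theta^2}2\sum b_t^2\Big)=1 .$$
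So the log-likelihood ratio has law $\mathcal N(\pm\Delta_*^2/2,\Delta_*^2)$, and the Bayes error is $\Phi(-\Delta_*/2)$. $\square$

### Proof of Lemma 4

We use the standard method of Gaussian integration by parts for resolvents [20], localized to a set on which the resolvent is controlled. Rescale so that $\kappa=1$, and first take $a=a(1)$. Put $Y=\Sigma GR$ and $s=\mathrm{Tr}R$. Then $L=\Sigma-\Sigma GY^T$, and
$$\mathcal J:=\begin{pmatrix}\Sigma^{-1}&G/\sqrt n\\G^T/\sqrt n&-(a/n)I\end{pmatrix}\quad\text{has inverse}\quad\begin{pmatrix}L&\sqrt nY\\\sqrt nY^T&-nR\end{pmatrix}.$$
All estimates in Steps 1 and 2 hold with probability at least $1-Ce^{-cn}$.

**Step 1: positivity.** Since $d_2(\theta_0)\le d_2(1)/\theta_0^2$ for $\theta_0<1$, we can fix a constant $\theta_0<1$ with $d_2(\theta_0)\le(1-c)n$. Apply Lemma 1(iv) to
$$\lambda_{\min}(K)=\min_{\|\beta\|=1}\max_z\,[2z^TG\beta-z^T\Sigma^{-1}z],$$
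restricting $z$ to a ball whose radius tends to infinity. As $2\|z\|\|h\|\le\|z\|^2/\theta_0+\theta_0\|h\|^2$, the comparison problem has limiting value at least
$$\theta_0\big(g^T\Sigma(\Sigma+\theta_0)^{-1}g-\|h\|^2\big).$$
This has mean $-a(\theta_0)$, and $a(1)-a(\theta_0)\ge cn$. Lemma 1(ii) therefore gives $K+a\succeq cnI$.

**Step 2: bounding $\mathcal J^{-1}$.** Call the coordinates with $\lambda_i>C_0$ the head, and the rest the tail. For $C_0$ large, the head has at most $(1+1/C_0)^2d_2\le(1-c)n$ coordinates. Let $\Sigma_t$ be $\Sigma$ with its head set to zero, and let $K_t=G^T\Sigma_tG$. From $d_2\le n$ we get $\mathrm{Tr}\Sigma_t^2\le Cn$ and $|a+\mathrm{Tr}\Sigma_t|\le Cn$. With the subscript $h$ selecting head rows, Lemma 1 gives
$$\|K_t+a\|\le Cn,\qquad\|\Sigma_tG\|\le C\sqrt n,\qquad G_hG_h^T\succeq cnI .$$
The tail rows of $Y$ and $L$ are those of $\Sigma_tGR$ and $\Sigma_t-\Sigma_tGY^T$. The head rows satisfy
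$$G_h^TY_h=I-(K_t+a)R,\qquad G_h^TL_h=(K_t+a)Y^T-G^T\Sigma_t .$$
Hence $\|Y\|\le C/\sqrt n$, then $\|L\|\le C$, and so $\|\mathcal J^{-1}\|\le C$.

The same formulas give $|\mathrm{Tr}L-\mathrm{Tr}\Sigma_t|\le Cn$, so $\ell:=(a+\mathrm{Tr}L)/n$ is bounded. Also $c\le s\le C$. The lower bound holds because the quadratic form of $K+a$ is at most $Cn$ on $\ker G_h$, which has dimension at least $cn$.

**Step 3: localization.** Let $\bar s\in[c,C]$ be a median of $s$, and put $A=\Sigma(I+\bar s\Sigma)^{-1}$. Then $\|A\|\le C$, $\|A\|_F^2\le Cn$ and $|\mathrm{Tr}(A-\Sigma_t)|\le Cn$. For a deterministic vector or matrix $v$ define
$$f=(I+\bar s\Sigma)^{-1}v,\qquad u=RG^Tv,\qquad z=v-\Sigma Gu .$$
Norms of $f,u,z$ are Frobenius norms. We use two choices of $v$:

- $v=\Sigma/\sqrt n$, for which $f=A/\sqrt n$, $u=Y^T/\sqrt n$ and $z=L/\sqrt n$;
- $v=\Sigma^{1/2}\delta$, for which $z=\Sigma^{1/2}B\delta$. The claims are homogeneous in $\delta$, so here we normalize $\|f\|=1$.

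Direct substitution gives
$$G^Tz=au,\qquad A(Gu-\bar sz)=f-z,\qquad\binom{z-f}{\sqrt n\,u}=\mathcal J^{-1}\binom{\bar sf}{-G^Tf/\sqrt n}. \tag{A.1}$$

Let $\mathcal G$ be the set of $G$ that satisfy Steps 1 and 2 and have $\|G^Tf\|_F\le C\sqrt n$ for both choices of $v$. It has probability at least $1-Ce^{-cn}$. Let $\mathcal G^+$ be its open Frobenius neighbourhood of radius $c_0\sqrt n$. For $c_0$ small, $\|\mathcal J^{-1}\|\le C$ on $\mathcal G^+$.

Call a function *regular* if on $\mathcal G^+$ it is $O(1)$ and its derivative is $O(n^{-1/2})$. Differentiating $\mathcal J^{-1}$ and using (A.1) shows that $z$, $\sqrt nu$, $G^Tf/\sqrt n$, $s$, $n\mathrm{Tr}R^2$ and $\|Y\|_F^2$ are regular. So is $\ell$, since $\nabla\mathrm{Tr}L=-2LY$. Sums and inner products of regular functions are regular.

Write $Z\approx Z'$ if $Z-Z'=O(\epsilon)$ w.h.p., and put
$$\chi=\big(1-2\,\mathrm{dist}(G,\mathcal G)/(c_0\sqrt n)\big)_+ .$$
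For a regular scalar $Z$, the function $\chi Z$ is globally $Cn^{-1/2}$-Lipschitz, so $Z\approx\mathrm E[\chi Z]$. We may assume that the total failure probability is below $1/2$, as otherwise the lemma is vacuous. In particular $s\approx\bar s$.

For a matrix field $V$ put $\partial V=\langle G,V\rangle-\mathrm{div}V$. Gaussian integration by parts gives $\mathrm E[\chi\,\partial V]=\mathrm E\langle\nabla\chi,V\rangle$. Therefore:

(∗) *If $Z$ is regular, and $Z=\partial V+O(1/n)$ and $\|V\|_F\le C$ on $\mathcal G^+$, then $Z\approx0$.*

**Step 4: the identities.** The derivatives with respect to $G$ in a direction $E$ are
$$\dot R=-RE^TY-Y^TER,\qquad \dot Y=LER-YE^TY,$$
$$\dot u=RE^Tz-Y^TEu,\qquad\dot z=-LEu-YE^Tz .$$
The linear map $E\mapsto PEQ$ has trace $\mathrm{Tr}P\,\mathrm{Tr}Q$, and $E\mapsto PE^TQ$ has trace $\langle P,Q\rangle$. For the fields below, every trace of the second kind is $O(1/n)$, because $\|Y\|$ and $\|u\|$ are $O(n^{-1/2})$ and $\|R\|=O(1/n)$. Using (A.1), we obtain the following table.

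| Row | $V$ | $\partial V$, up to $O(1/n)$ |
|---|---|---|
| 1 | $Afu^T$ | $\langle f,f-z\rangle+(\bar s-s)\langle Af,z\rangle$ |
| 2 | $Azu^T$ | $\langle z,f-z\rangle+(\bar s-s)\langle Az,z\rangle+\mathrm{Tr}(AL)\langle u,u\rangle$ |
| 3 | $zu^T$ | $\ell n\langle u,u\rangle-s\langle z,z\rangle$ |
| 4 | $Y/n$ | $1-s\ell$ |
| 5 | $AY/n$ | $\mathrm{Tr}(A-L)/n+(\bar s-s)\mathrm{Tr}(AL)/n$ |
| 6 | $YR$ | $s(1+\langle Y,Y\rangle)-\ell n\mathrm{Tr}R^2$ |
| 7 | $fu^T$ | $\langle G^Tf,u\rangle-s\langle f,z\rangle$ |

Note that $\mathrm{Tr}(AL)/n$ equals $\langle f,z\rangle$ for the first choice of $v$. So every entry in the last column is regular, and hence $\approx0$ by (∗).

Put $\theta=1/\bar s$, so that $\mathrm{Tr}A=\theta d_1(\theta)$ and $\mathrm{Tr}A^2=\theta^2d_2(\theta)$. Row 1 gives $\langle f,z\rangle\approx\|f\|^2$, and in particular $\mathrm{Tr}(AL)/n\approx\theta^2d_2(\theta)/n$. Rows 4 and 3 give $\ell\approx\theta$ and $\theta^2n\|u\|^2\approx\|z\|^2$. Row 2 now reads
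$$\big(1-d_2(\theta)/n\big)\|z\|^2\approx\|f\|^2. \tag{A.2}$$
The second choice of $v$ has $\|f\|=1$ and $\|z\|\le C$, so $d_2(\theta)\le(1-c)n$. Hence $a'\ge cn$ between $1$ and $\theta$. Row 5 together with $\ell\approx\theta$ gives $a(1)-a(\theta)=O(\epsilon n)$. Therefore $\theta=1+O(\epsilon)$.

Applying (A.2) to the two choices of $v$ now gives the stated estimates of $\|L\|_F^2$ and $\|\Sigma^{1/2}B\delta\|^2$. The first choice also gives $\|Y\|_F^2=n\|u\|^2\approx\vartheta-1$. By row 6, $n\mathrm{Tr}R^2\approx\vartheta$, which with $s\approx1$ gives the estimate of $r(a)$.

For the second choice of $v$ there is the exact identity
$$\delta^TB\delta=\delta^T(I+\bar s\Sigma)^{-1}\delta-\langle f,Gu-\bar sz\rangle. \tag{A.3}$$
The first term is $(1+O(\epsilon))F_1$. By row 7, the second is $O(\epsilon\|f\|^2)=O(\epsilon F_1)$.

Finally, changing $a$ by at most $\epsilon n$ preserves positivity and changes $\mathcal J^{-1}$ by $O(\epsilon)$ in operator norm. Identities (A.1) and (A.3) remain valid with the same $\bar s$ and $f$, so all the estimates persist. $\square$

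### Proof of Theorem 2

We describe finite-dimensional examples. To place them in $\mathcal H$, append independent coordinates with law $\mathcal N(0,\omega\Sigma_0)$ in both classes, where $\Sigma_0$ is a fixed positive definite trace class operator. These coordinates tell a learner nothing. As $\omega\to0$, the lower limit of $\Delta_*$ is at least its finite-dimensional value.

In (a) and (b) we bound the error averaged over a prior. Any set of parameters of prior mass at least $1-t$ then contains one whose expected error is at least that bound minus $t$.

**(a)** In $\mathbb R^k$ let $x=(x^0,\tilde x)$, with $\tilde x\sim\mathcal N(0,I_{k-1})$ and
$$x^0=\pm\Delta/2+\langle b,\tilde x\rangle+\mathcal N(0,1).$$
The Mahalanobis distance is $\Delta$. Since $k$ points span the space, $\Delta_*=\Delta$.

Give $b$ the prior $\mathcal N(0,I)$. Its posterior covariance is $(I+W)^{-1}$, where $W=\sum_{i\le N}\tilde x_i\tilde x_i^T$. So every algorithm has average error at least
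$$\mathrm E\,\Phi\Big(-\frac{\Delta}{2\sqrt{1+\tilde x^T(I+W)^{-1}\tilde x}}\Big).$$
The variable $\tilde x^TW^{-1}\tilde x$ is distributed as a ratio $\chi^2_{k-1}/\chi^2_{N-k+2}$ of independent variables, so it tends to $\gamma/(1-\gamma)$ in probability. Also $\lambda_{\min}(W)\to\infty$ in probability. Hence the display tends to $\Phi(-\frac12\sqrt{1-\gamma}\,\Delta)$.

It remains to choose $\omega$ so small that $\Pr\{|\Delta_*-\Delta|>1/N\}\le1/N$ for all $b$ outside a set of prior mass $1/N$.

**(b)** Choose $\Delta$ with $\Phi(-\Delta/8)<\eta$. Take $\Sigma=I_p$, $\mu_1=-\mu_0=\delta/2$, and the prior $\delta\sim\mathcal N(0,\Delta^2I/p)$. The posterior mean $\tilde\delta$ satisfies $\mathrm E\|\tilde\delta\|^2\le\Delta^4N/(4p)$, and every algorithm has average error at least $\mathrm E\,\Phi(-\|\tilde\delta\|/2)$.

Take $p\ge\Delta^2$ to be a large multiple of $N$, depending on $\eta$. Then this error is at least $\frac12-\frac\eta2$, and $\Delta/2\le\|\delta\|\le2\Delta$ with prior probability at least $1-\frac\eta2$. It remains to bound $\mathrm{err}_*$ for such $\delta$.

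Split the stored sample into $k$ blocks of size $\lfloor M/k\rfloor$, and put $\Lambda=\log(2\lfloor M/k\rfloor)$. By taking $c_\eta$ small we have $k\Lambda/p\ge Q^2$, with $Q$ as large as we wish. Run matching pursuit from $v_0=\delta$: at step $t$, choose the point of block $t$ that maximizes $|\langle x_i',v_{t-1}\rangle|$, and subtract from $v_{t-1}$ its projection on that point.

Along $v_{t-1}$, the chosen point has squared component at least $c\Lambda$ with probability at least $1/2$, and this probability tends to $1$ as $\Lambda\to\infty$. Conditionally on the components along $v_{t-1}$, its orthogonal part has mean square at most $2p$. There are two cases.

- If $k\ge Q$, then $\mathrm E\|v_k\|^2\le\|\delta\|^2e^{-ck\min(1,\Lambda/p)}\le\|\delta\|^2e^{-cQ}$.
- If $k<Q$, then $\Lambda\ge Qp$, and $\|v_1\|\le\|\delta\|/2$ with probability tending to $1$ as $Q\to\infty$.

In either case $\|v_k\|\le\|\delta\|/2$ with probability at least $1-\eta/2$. The direction $\delta-v_k$ then gives $\Delta_*\ge\|\delta\|/2\ge\Delta/4$.

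**(c)** Take $\Sigma=\mathrm{diag}(\lambda,1/\lambda)\oplus p^{-3/4}I_p$, let $\delta$ be the second basis vector, and let $p\to\infty$ and $\omega\to0$.

The last block has Frobenius norm tending to zero. So its contribution to $\|\Sigma^{1/2}w\|$ vanishes for any fixed combination $w$ of the two centred stored points. These points span the first two coordinates, so $\Delta_*\to\sqrt\lambda$ in probability.

On the other hand, $\lambda_{\min}(K)\to\infty$ while $X^T\hat\delta$ stays bounded in probability. So the first two coordinates of $w=B\hat\delta$ converge to those of $\hat\delta$, uniformly in $a\ge0$. Consequently
$$\frac{|\langle w,\delta\rangle|}{\|\Sigma^{1/2}w\|}\le\frac{|w_2|}{\sqrt\lambda\,|w_1|}\longrightarrow\frac{|\hat\delta_2|}{\sqrt\lambda\,|\hat\delta_1|}.$$
The right side tends to $0$ in probability as $\lambda\to\infty$. Choose $\lambda$ large, then $p$ large and $\omega$ small. $\square$

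## References

[1] S. Mika, G. Rätsch, J. Weston, B. Schölkopf and K.-R. Müller. Fisher discriminant analysis with kernels. *Neural Networks for Signal Processing IX*, 1999.

[2] R.J. Durrant and A. Kabán. Error bounds for Kernel Fisher Linear Discriminant in Gaussian Hilbert space. *AISTATS*, 2012.

[3] T. Diethe, Z. Hussain, D. Hardoon and J. Shawe-Taylor. Matching pursuit kernel Fisher discriminant analysis. *AISTATS*, 2009.

[4] E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics*, 46, 2018.

[5] C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 52, 2024.

[6] T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938, 2024.

[7] D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 21, 2020.

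[8] W. Chang, J. Ahn and S. Jung. Double data piling leads to perfect classification. *Electronic Journal of Statistics*, 15:6382–6428, 2021.

[9] P. Patil, J.-H. Du and R.J. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. arXiv:2404.01233, 2024.

[10] A. Tsigler, L.F.O. Chamon, S. Frei and P.L. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966, 2025.

[11] M.K. Warmuth and S.V.N. Vishwanathan. Leaving the span. *COLT*, 2005.

[12] G. Ranade and A. Sahai. The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032, 2026.

[13] A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nyström computational regularization. *NIPS*, 2015.

[14] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler and F. Gabriel. Kernel alignment risk estimator: risk prediction from training data. *NeurIPS*, 2020.

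[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018; and S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[16] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

[17] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[18] A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv preprint, 2022.

[19] I.S. Reed, J.D. Mallett and L.E. Brennan. Rapid convergence rate in adaptive arrays. *IEEE Transactions on Aerospace and Electronic Systems*, 10, 1974.

[20] L. Pastur and M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society, 2011.
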